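# Calibrating the imprecise Plackett–Luce model on complete rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imprecise Plackett–Luce model keeps all strength vectors whose relative likelihood is at least β, and predicts the comparisons on which they agree. We determine how small β must be for this prediction to contain no error, given K independent complete Plackett–Luce rankings of n labels. For bounded strength ratios, fixed K ≥ 2 and n → ∞, there is a sharp threshold at β = n^{−2−1/(K−1)}, so the usual chi-square calibration fails. Under the same bound on the ratios, β = n^{−3−ε} is asymptotically correct uniformly over all K ≥ 2, and separates labels at the minimax rate. For arbitrary strengths we give a finite-sample guarantee, with an exponent that is of order K³ and is not claimed to be sharp. In particular, two rankings suffice for predictions that are both reliable and, when strengths are spread out, informative.

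## 1. Introduction

Ranking models are often learned from very few rankings, and a cautious learner should then abstain on the comparisons that the data do not support. One approach thresholds the probabilities of a fitted model [5]. Adam, Van Camp, Destercke and Quost [1] argue that scarce data are better handled by a set of Plackett–Luce (PL) models, obtained by cutting the relative likelihood [2] at a level β. Their experiments show that the resulting partial order becomes more cautious as data are removed. They leave β to the user, and give no bound on the probability of error.

Such a bound does not follow from the usual theory, because each comparison involves about n nuisance parameters and each label is observed only K times. Known results on complete rankings bound the ℓ₂ estimation error [9, 13], which does not control individual comparisons. Entrywise results and rank intervals concern comparisons of bounded size, with a diverging number of observations per label [8, 10]. The Wilks theorems of [15], for the Bradley–Terry model, also need many observations per label. Finite-sample rank confidence sets can be obtained by simulation [3], but these are different sets and do not calibrate the likelihood.

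The closest uniform result on likelihood ratios is [4], for logistic regression. It controls the whole parameter vector, which requires log(1/β) to be at least of the order of the dimension. We show that, as soon as K ≥ 2, a correct *order* costs only a logarithm of the dimension. Many nuisance parameters are known to distort likelihood inference [12, 14]. For bounded strength ratios we compute the effect exactly: it adds 1/(K−1) to the exponent 2 suggested by chi-square tails.

Section 2 recalls the model. Section 3 states the guarantees and develops the representation of the likelihood on which they rest. Section 4 interprets them for label ranking. The longer proofs are in Appendix A.

## 2. The imprecise Plackett–Luce model

Consider n ≥ 2 labels λ₁, …, λₙ, which we identify with their indices. A vector u of positive strengths, defined up to scale, gives a ranking τ the probability

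$$P_u(\tau)=\prod_{r=1}^n \frac{u_{\tau(r)}}{u_{\tau(r)}+\dots+u_{\tau(n)}}.$$

We observe independent complete rankings τ₁, …, τ_K drawn from $P_v$, and write $r_{kl}$ for the position of label l in $\tau_k$. As is classical [16], we may suppose that $\tau_k$ sorts, in increasing order, independent exponential times $T_{kl}$ of rates $v_l$.

Let $\ell(u)=\sum_k\log P_u(\tau_k)$. For 0 < β < 1, the β-cut and its prediction are

$$B_\beta=\{u:\ell(u)\ge\sup\ell+\log\beta\},\qquad \lambda_i\succ_\beta\lambda_j\iff u_i>u_j\ \text{ for all }u\in B_\beta .$$

We study the exact cut, which [1] approximates by sampling. The prediction is **correct** if $\lambda_i\succ_\beta\lambda_j$ implies $v_i>v_j$, for all pairs at once. Define

$$\Delta_{ij}=\sup_u\ell(u)-\sup_{u_i\le u_j}\ell(u).$$

The comparison $\lambda_i\succ_\beta\lambda_j$ is predicted if $\Delta_{ij}>\log(1/\beta)$, and is not predicted if $\Delta_{ij}<\log(1/\beta)$.

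**Example 1.** Let K = 1, so that sup ℓ = 0, and let $q_r$ be the r-th factor of $P_u(\tau)$. If $u_{\tau(1)}\le u_{\tau(n)}$, then $q_1\le\prod_{1<r<n}(1-q_r)$, and therefore

$$P_u(\tau)\le\prod_{1<r<n}q_r(1-q_r)\le4^{-(n-2)}.$$

For equal strengths, the prediction is thus incorrect with certainty whenever $\beta>4^{-(n-2)}$. We will see that a second ranking replaces this exponential scale by a polynomial one.

## 3. Inference with a calibrated cut

### 3.1. Bounded strength ratios

Fix κ ≥ 1. In this subsection, n → ∞ and limits are uniform over the vectors v with $\max_l v_l/\min_l v_l\le\kappa$. "With high probability" (whp) means with probability tending to one.

**Theorem 1.** *Let ε > 0.*

*(a) Fix K ≥ 2 and put $\gamma_K=2+\frac1{K-1}$. If $\beta\le n^{-\gamma_K-\varepsilon}$, the prediction is correct whp. If $\beta\ge n^{-\gamma_K+\varepsilon}$ and all strengths are equal, it is incorrect whp.*

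*(b) If $\beta\le n^{-3-\varepsilon}$, the prediction is correct whp, uniformly over all K ≥ 2. If $K/\log n\to\infty$, then $\beta\le n^{-2-\varepsilon}$ suffices.*

Since γ₂ = 3, the uniform exponent in (b) cannot be lowered. The failure in (a) is not an artefact of ties. A nonempty prediction contradicts either a given total order or its reverse. By symmetry and continuity, distinct but sufficiently close strengths therefore produce a reversed pair with probability at least 1/2 − o(1).

Abstaining everywhere would also be correct, so we need to know what the cut does predict. Put $\sigma=\sqrt{(\log n)/K}$.

**Theorem 2.** *For every γ > 0 there is C = C(κ, γ) such that, if $\beta\ge n^{-\gamma}$, then whp, uniformly over K ≥ 2, we have $\lambda_i\succ_\beta\lambda_j$ for all pairs with $\log(v_i/v_j)\ge C\sigma$.*

*Conversely, consider the n models in which one label has strength $\min(e^{\sigma/2},\kappa)$ and the others have strength 1. In at least one of them, any given procedure returning a partial order places that label above all others with probability at most 1/8 + o(1).*

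### 3.2. Arbitrary strengths

For fixed K and bounded ratios, our proof shows that the calibrated prediction is empty whp. A few rankings are informative when the strengths are spread out, and the next result covers that case. It does not require a maximum likelihood estimate to exist.

For $v_i>v_j$, let $D_{ij}$ be the number of octaves $[2^m,2^{m+1})$, m ∈ ℤ, that contain a strength $v_l\in[v_j,v_i]$.

**Theorem 3.** *There are an absolute constant C, and constants $C_K$ depending only on K, such that the following hold for all n, K ≥ 2, all δ ∈ (0,1) and all v.*

*(a) If $\log(1/\beta)\ge CK^3\log(Kn/\delta)$, the prediction is correct with probability at least 1 − δ.*

*(b) For every β, with probability at least 1 − δ, we have $\lambda_i\succ_\beta\lambda_j$ for all pairs with $D_{ij}\ge C_K\log\frac n{\beta\delta}$.*

*(c) Suppose a procedure is correct with probability at least 1 − δ under every strength vector. If $v_i>v_j$ and it predicts $\lambda_i\succ\lambda_j$ with probability at least 1/2 under v, then $K\log(v_i/v_j)\ge\frac12\log(1/\delta)-\log2$.*

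### 3.3. The likelihood as an energy on the line

A *configuration* is a family of real points $x_{kl}$ which, for each k, increases strictly along $\tau_k$. Write $x_{k(r)}$ for the point in position r, and set

$$g_{kr}=x_{k(r+1)}-x_{k(r)},\qquad y_l=\log\Big(\frac1K\sum_ke^{x_{kl}}\Big),\qquad w_{kl}=e^{x_{kl}-y_l},$$

$$J(x)=\sum_{k}\sum_{r<n}\log(1-e^{-g_{kr}})-\sum_l\Big(Ky_l-\sum_kx_{kl}\Big).$$

Then $\sum_kw_{kl}=K$ and J ≤ 0. In J, consecutive points of one ranking repel each other, while the K points of one label attract each other. Finally, let $\varphi(t)=e^t-1-t$ and

$$G(d)=\min_{s-t\ge d}\{\varphi(s)+\varphi(t)\}=2\log\cosh(d_+/2).$$

The function G is nondecreasing and 1-Lipschitz, and $d-\log4\le G(d)\le d_+$.

Our starting point is the classical elimination of the baseline hazard in survival analysis [6], which uses the same inequality as the MM algorithm [11]. Call the rankings *connected* if no nonempty proper set of labels is an initial segment of all of them.

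**Proposition 1.** *We have $\Delta_{ij}=\sup J-\sup\{J-KG(y_j-y_i)\}$. If the rankings are connected, J has a maximiser. At this maximiser, $\hat u_l=e^{-y_l}$ maximises ℓ and $\Delta_{ij}\le KG(y_j-y_i)$.*

*Proof.* Apply $-\log R=\max_{h>0}(\log h+1-hR)$ to each denominator of the likelihood, and put $e^{x_{k(r)}}=h_{k1}+\dots+h_{kr}$. This gives

$$\ell(u)=\max_x\Big\{J(x)-K\sum_l\varphi(\log u_l+y_l)\Big\}.$$

Now maximise over u, with and without the constraint $u_i\le u_j$. For existence, a lower bound on J bounds the gaps from below and the spans $\max_kx_{kl}-\min_kx_{kl}$ from above. For connected rankings the spans cover the range of the configuration, so superlevel sets of J are compact modulo translation. ∎

Define the *pressures* $\rho_{kr}=1/(e^{g_{kr}}-1)$, with $\rho_{k0}=\rho_{kn}=0$. Then

$$\partial J/\partial x_{k(r)}=\rho_{k,r-1}-\rho_{kr}+1-w_{k(r)}.\tag{1}$$

A label *straddles* s if $\min_kx_{kl}\le s<\max_kx_{kl}$. Let S(s) be the number of such labels, and N(I) the number of points in an interval I. Put

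$$q_l(s)=\sum_{k:\,x_{kl}>s}(w_{kl}-1)=\sum_{k:\,x_{kl}\le s}(1-w_{kl}),\qquad Q=\sum_lq_l .$$

Using the first expression when $s\ge y_l$ and the second otherwise, we see that $q_l\ge0$. In the same way, $q_l(s)\ge1/2$ when s is inside the span of l, at distance at least 1 from both ends.

**Proposition 2.** *Suppose x maximises J, either globally or among configurations contained in some interval [0,M]. For every interval I = (s, s′],*

$$\int_IQ\le N(I)+K,\tag{2}$$

$$\int_IS\le12N(I)+4\quad\text{if }|I|\ge2K.\tag{3}$$

*Proof.* After translation we may assume the second case. Move each point t to $t-\epsilon|I\cap[0,t]|$, which is admissible for 0 ≤ ϵ < 1. Differentiating J at ϵ = 0 gives

$$\int_IQ\le\sum_{k}\sum_{r<n}\rho_{kr}\,\big|I\cap[x_{k(r)},x_{k(r+1)}]\big|.$$

Each term is at most 1. A ranking with m ≥ 1 points in I contributes at most m + 1. A ranking with none contributes at most $|I|/(e^{|I|}-1)\le\min(1,2/|I|)$. This proves (2), and also $\int_IQ\le2N(I)+1$ when |I| ≥ 2K.

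Suppose the span of l meets I in length a. If a ≥ 4, then $\int_Iq_l\ge(a-2)/2\ge a/4$. If 0 < a < 4 ≤ |I|, then l has a point in I. Hence $\int_IS\le4\int_IQ+4N(I)$, which gives (3). ∎

Proposition 2 will bound $\Delta_{ij}$ from above. The next proposition will bound it from below.

**Proposition 3.** *For i ≠ j there are a configuration x and t ∈ [0,1) such that $\Delta_{ij}\ge KG(y_j-y_i)-1$ and*

$$\Big|\rho_{kr}-\sum_{l:\,r_{kl}\le r}(1-\tilde w_{kl})\Big|\le\frac1K\qquad(1\le k\le K,\ 0\le r\le n).\tag{4}$$

*Here $\tilde w_{ki}=(1-t)w_{ki}$, $\tilde w_{kj}=(1+t)w_{kj}$, and $\tilde w_{kl}=w_{kl}$ for the other labels.*

*Proof.* Let $F=J-KG(y_j-y_i)\le0$, and let $x^\epsilon$ maximise $F-\epsilon\|x\|^2$. As ϵ → 0, we have $F(x^\epsilon)\to\sup F$, and $\epsilon\|x^\epsilon\|^2$ stays bounded. Thus $\nabla F(x^\epsilon)=2\epsilon x^\epsilon\to0$. The gradient of F is given by (1) with $\tilde w$ in place of w and $t=G'(y_j-y_i)$. Summing over positions gives (4) for small ϵ. Finally, for small ϵ, Proposition 1 gives $\Delta_{ij}\ge J(x^\epsilon)-F(x^\epsilon)-1$. ∎

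These propositions explain the exponent $\gamma_K$. Near the top of a ranking, the pressure at position r is about r. The luckiest label stays among the first $n^{1-1/K}$ positions in every ranking, and so sits at distance (log n)/K below the bulk of the points. Near the bottom, the pressure is about (K−1)(n−r), so the last label sits at distance (log n)/(K−1) above the bulk. Giving these two labels the same strength costs K times their distance, which is $\gamma_K\log n$.

## 4. Application to label ranking

In instance-based label ranking, a PL model is fitted to the rankings of K neighbours. Predictions are assessed by their *correctness* and their *completeness*, the proportion of pairs that are ordered [1]. Our results apply when the neighbours' rankings are complete and are drawn independently from one PL model.

A natural calibration would treat each $2\Delta_{ij}$ as a chi-square variable with one degree of freedom, and correct for the n(n−1) comparisons. This gives $\beta=n^{-2+o(1)}$. By Theorem 1, for every fixed K and equal strengths, this choice makes an error with probability tending to one. The choice $\beta=n^{-3-\varepsilon}$ uses neither K nor κ, and by Theorem 2 it loses only a constant factor in resolution.

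**Example 2.** Let $v_l=2^{-l}$ and K = 2. Take δ = 1/n and the largest β allowed by Theorem 3(a). Since $D_{ij}=j-i+1$, with probability at least 1 − 2/n the prediction contains no error and has completeness 1 − O((log n)/n). In contrast, a deterministic rule that sees only the two outcomes of a pair can never order it at an error level below 1/4. The cut draws its evidence from the labels ranked in between.

More generally, fix K and take δ ≤ 1/n. When all octaves between two strengths are occupied, parts (b) and (c) of Theorem 3 match up to constants depending on K.

## 5. Conclusions and perspectives

We have shown that the cut level of the imprecise PL model can be calibrated so that all its comparisons are simultaneously reliable, even with two rankings. For bounded strength ratios we have found the exact exponent for each fixed K, and the exact exponent that is valid uniformly in K.

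Three questions remain open here. We do not know the exact exponent for arbitrary strengths, or whether the factor K³ can be removed. The convergence in Theorem 1 may be slow, so small n calls for explicit constants. Finally, our proofs do not cover incomplete rankings.

## Appendix A. Proofs

In A.1–A.4 we normalise $1\le v_l\le\kappa$. Auxiliary notation is local to each proof, and c, C denote positive constants that may change from line to line.

### A.1. Two preliminary facts

Sequential sampling gives, for every m > 0,

$$\Pr(r_{kl}\le m)\le2\kappa m/n.\tag{5}$$

Next, the probability that τ₁ and τ₂ have the same set of first m labels is at most $\prod_{a=1}^m\big(1+\frac{n-m}{\kappa a}\big)^{-1}$. This is $O(n^{-\min(m,2)})$ for m ≤ n/2, and $O(n^{-\min((n-m)/\kappa,\,2)})$ otherwise. The sum over 0 < m < n tends to zero. Hence the rankings are connected whp, uniformly in K ≥ 2.

### A.2. Proof of Theorem 1(a)

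**Upper bound.** Let x maximise J and fix a small η > 0. Since G(d) ≤ d₊, it suffices to prove that whp

$$\max_ly_l-\min_ly_l\le\Big(\frac1K+\frac1{K-1}+O(\eta)\Big)\log n.\tag{6}$$

Choose constants 0 < a < b with $K(\kappa a+e^{-b})\le\eta/2$. Call the point (k,l) *typical* if $T_{k'l}\in[a,b]$ for all k′ ≠ k. Given $\tau_k$, these events are independent over l. Put ω = log log n. By Hoeffding's inequality summed over m, whp every initial or final segment of a ranking, of any length m, contains at most ηm + ω atypical points.

For some constant ξ > 0, whp each ranking has more than ξn times below a and more than ξn times above b. Let s₀ and s₁ be the ⌊ξn⌋-th smallest and the ⌊ξn⌋-th largest of all Kn points. If (k,l) is typical, the other points of label l lie in (s₀, s₁).

*The middle.* Let s ∈ [s₀, s₁) and $F=\{l:x_{2l}\le s\}$. Some ranking has at least ⌊ξn⌋/K points at or below s, and some ranking has that many above s. So if F or its complement has fewer than ξn/(2K) elements, then S(s) ≥ cn.

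For all other initial segments F of τ₂, Hoeffding's inequality shows that whp F contains cn labels with $T_{1l}>1$, and its complement contains cn labels with $T_{1l}<1$. In τ₁ the second group precedes the first, so all members of one of the two groups straddle s. Thus S ≥ cn on [s₀, s₁), and (3) gives s₁ − s₀ = O(1).

*The two ends.* Let N⁻(s) count the points at or below s, and N⁺(s) those above s.

If s ≤ s₀ − log(K/η), a typical point at or below s is the only such point of its label, and has w ≤ η. If s ≥ s₁ + log(K/η), a typical point above s is the only such point of its label, and has w ≥ K(1−η). In these two ranges we obtain, respectively,

$$Q(s)\ge(1-\eta)\big[(1-\eta)N^-(s)-K\omega\big],$$

$$Q(s)\ge(K-1)(1-2\eta)\big[(1-\eta)N^+(s)-K\omega\big].$$

Apply (2) to intervals of length h = η/K in these ranges. As long as the smaller count is at least ω², we get

$$N^-(s+h)\ge e^{(1-O(\eta))h}N^-(s),\qquad N^+(s)\ge e^{(1-O(\eta))(K-1)h}N^+(s+h).\tag{7}$$

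By (5) and a union bound, whp each label l has position at least $n^{1-1/K-\eta}$ in some ranking. Then $N^-(\max_kx_{kl})\ge n^{1-1/K-\eta}$. As N⁻ ≤ Kn, the first inequality in (7) gives

$$y_l\ge\max_kx_{kl}-\log K\ge s_0-(1/K+O(\eta))\log n .$$

By the second inequality, fewer than ω² points lie above $s_1+(\frac1{K-1}+O(\eta))\log n$. Connectedness gives S ≥ 1 inside the range of the configuration, so by (3) these points extend the range by only O(ω²). This proves (6).

**Lower bound.** Let all strengths equal 1, and put $t=n^{-1/K+\eta}$ with η < 1/K. The number of labels with all K times below t is binomial with diverging mean. Whp each ranking has at most 2nt times below t. So whp some label i has all its positions at most 2nt. Let j be the last label of τ₁, and take x from Proposition 3.

We have $0\le\tilde w_{kl}\le K$, except that $\tilde w_{kj}\le2K$. Hence (4) gives

$$\rho_{kr}\le r+1,\qquad\rho_{kr}\le(K-1)(n-r)+K+1,\qquad\sum_l\tilde w_{1l}\ge n-1.$$

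Put m = ⌊n/(10K²)⌋. Summing the gaps $g_{kr}=\log(1+1/\rho_{kr})$ yields, for every k,

$$x_{k(m)}-x_{ki}\ge(1/K-\eta)\log n-O(1),\qquad x_{1j}-x_{1(n-m)}\ge\frac{\log n}{K-1}-O(1).$$

It remains to align the rankings. At least (n−2)/(4K) > (K+1)m labels have $\tilde w_{1l}\ge1/2$. One of them is neither among the first m of any ranking nor among the last m of τ₁. For this label $w_{1l}\ge1/4$, so for every k

$$x_{k(m)}\le x_{kl}\le x_{1l}+\log(4K)\le x_{1(n-m)}+\log(4K).$$

Therefore $y_j-y_i\ge(\frac1K+\frac1{K-1}-\eta)\log n-O(1)$, and $\Delta_{ij}\ge(\gamma_K-K\eta)\log n-O(1)$. ∎

### A.3. Proof of Theorem 1(b)

By part (a) and passage to subsequences, we may assume that K → ∞.

A *stage* is a pair e = (k,r). Let $A_e$ be the set of labels in positions r, …, n of $\tau_k$. Put $R_e=\sum_{l\in A_e}v_l$ and $p_e(l)=v_l\mathbf 1\{l\in A_e\}/R_e$. Define $\hat p_e$ in the same way from û. Put $a_l=v_l/\hat u_l=e^{-z_l}$, scaling û so that the $z_l$ have median zero. The likelihood equations $\sum_e\hat p_e(l)=K$ read

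$$a_l=\frac1K\sum_ep_e(l)\alpha_e,\qquad\text{where }\ \alpha_e=\Big(\sum_l p_e(l)/a_l\Big)^{-1}.\tag{8}$$

Let $H_{kr}=\sum_{r'\le r}1/R_{kr'}$ and $E_{kl}=\sum_rp_{kr}(l)=v_lH_{k,r_{kl}}$. A bar over E denotes the average over k. Given $\tau_k$, the increments of the ordered times are independent exponentials with rates $R_{kr}$. Thus $E_{kl}=\mathbb E[v_lT_{kl}\mid\tau_k]$. By Jensen's inequality, a convex function has no larger mean at $E_{kl}$ than at a standard exponential variable.

For a constant b ≥ 2, call (k,r) a *head* stage if $H_{k,r-1}<b$, and a *tail* stage otherwise. Head stages have $|A_e|\ge cn$. The part $E^h_{kl}$ of $E_{kl}$ that comes from head stages is at least $\min(E_{kl},b)$.

**Lemma 1.** *For each fixed b, $\max_{e\text{ head}}|\alpha_e-1|=O_P(K^{-1/2})$.*

*Proof.* On head stages $p_e(l)\le C/n$, so it suffices to show that $\sum_l|e^{z_l}-1|=O_P(n/\sqrt K)$.

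Put m = ⌊n/4⌋ and $U_l=\frac1K\sum_k\min(r_{kl},m)/n$. By (5), the summands have means bounded away from zero and bounded moments of order −1/2. By Chebyshev's inequality, only $O_P(n/K)$ labels have $U_l<c$. The arithmetic–geometric mean inequality and independence give $\mathbb EU_l^{-2}\le C$ for K ≥ 4.

Let $\psi_l$ be $z_l$ clipped to [−1,1]. The likelihood equations give

$$K\sum_l(1-\bar E_l)\psi_l=\sum_e(\mathbb E_{\hat p_e}\psi-\mathbb E_{p_e}\psi)\ge \exp(-2)\sum_e\operatorname{Var}_{p_e}\psi .$$

For the inequality, first tilt $p_e$ by exp(tψ), 0 ≤ t ≤ 1. The mean of ψ has derivative at least $\exp(-2)\operatorname{Var}_{p_e}\psi$. The remaining tilt, by exp(z − ψ), cannot decrease the mean, since z − ψ and ψ are both nondecreasing in z.

For r ≤ m, the set $A_e$ contains at least n/4 labels with ψ ≥ 0 and at least n/4 with ψ ≤ 0. Hence $\operatorname{Var}_{p_e}\psi\ge\frac cn\sum_{l\in A_e}\psi_l^2$, and the right side above is at least $cK\sum_lU_l\psi_l^2$. Since $\mathbb E\sum_l(1-\bar E_l)^2\le n/K$, the Cauchy–Schwarz inequality yields $\sum_l\psi_l^2=O_P(n/K)$.

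Let $Z=\frac1n\sum_le^{z_l}$. Keeping only the stages r ≤ m in (8) gives $e^{z_l}\le CZ/U_l$. By Cauchy–Schwarz again,

$$\sum_{l:\,z_l>1}e^{z_l}\le Z\cdot O_P(n/\sqrt K).$$

As K → ∞, this forces $Z=O_P(1)$. For the other labels, $|e^{z_l}-1|\le2|\psi_l|$. ∎

**Lemma 2.** *If K → ∞ and K = O(log n), then $\max_lK\log(a_l/\bar E_l)\le(1+o_P(1))\log n$.*

*Proof.* Define $(\mathcal Kf)_e=\frac1K\sum_{e'}\sum_lp_e(l)p_{e'}(l)f_{e'}$. By (8) and the inequality between harmonic and arithmetic means, $\alpha\le\mathcal K\alpha$. We will construct f ≥ 1 such that, whp, $\mathcal Kf<f$ on all tail stages. The maximum of α/f must then be attained at a head stage, and Lemma 1 gives

$$\alpha\le(1+o_P(1))f.\tag{9}$$

*Construction.* Fix a small ξ > 0, and take b with $2\kappa e^{-b}\le\xi/4$. Call a stage *final* if $|A_e|<n^\xi$. Within one ranking, omit k and put $\bar v_r=\sum_lp_r(l)v_l\in[1,\kappa]$. Let $v_r^*=\kappa$ on final stages. Otherwise let $v_r^*$ be the maximum of $\bar v_{r'}$ over non-final r′ ≥ r. Set

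$$\theta=\frac{1+\xi}K,\qquad V_r=\sum_{r'\le r}\frac{v^*_{r'}}{R_{r'}},\qquad f_r=c_re^{\theta V_r}.$$

Here $c_r$ equals 1 on head stages, κ(1+ξ) on final stages, and 1+ξ on the other tail stages.

*Two estimates.* We claim that whp, in all rankings,

$$V_n\le(1+O(\xi))\log n,\qquad E_{kl}\le(1+\epsilon_n)v_lT_{kl}+\epsilon_n\ \text{ for all }l,\tag{10}$$

for a deterministic sequence $\epsilon_n\to0$.

Consider $\sum_lv_l^a\mathbf 1\{T_{kl}\ge t\}$ for a = 0, 1, 2. Whp these sums equal 1 + o(1) times their means, uniformly over k and over the t with $\sum_le^{-v_lt}\ge n^{\xi/2}$. This follows from Chernoff bounds on a grid of mesh 1/log n, and monotonicity in t. The ratio $\sum v_l^2e^{-v_lt}/\sum v_le^{-v_lt}$ is nonincreasing in t. Hence $v^*_r\le\bar v_r+o(1)$ on non-final stages.

Next, $\sum_r(\bar v_r-v_{\tau(r)})/R_r$ is a martingale sum with increments bounded by κ/(n−r+1). By Azuma's inequality it is o(log n) in all rankings whp. Also $\sum_rv_{\tau(r)}/R_r\le1+\log(\kappa n)$, and final stages contribute O(ξ log n) to $V_n$. This proves the first estimate.

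For the second, apply Kolmogorov's maximal inequality given $\tau_k$. Whp, in all O(log n) rankings, the r-th time differs from $H_r$ by at most 1/log n when $|A_r|\ge\sqrt n$, and by at most $(\log n)^{2/3}$ otherwise. In the latter case $H_r\ge(\log n)/(3\kappa)$. This proves (10).

*Verification.* Fix a tail stage (k,r) with $m=|A_{kr}|$, and split $(\mathcal Kf)_{kr}$ into three parts.

1. *Same ranking, r′ ≤ r.* By construction, $\bar v_rc_{r'}\le c_rv^*_{r'}$. The increments of V are at most κ, so this part is
$$\frac{\bar v_r}K\sum_{r'\le r}\frac{f_{r'}}{R_{r'}}\le\frac{c_r}{1+\xi}\,e^{\theta\kappa}\,(e^{\theta V_r}-1).$$

2. *Same ranking, r′ > r.* This part is at most
$$\frac{\kappa^2f_r}{Km}\sum_{1\le m'<m}(3m/m')^{\theta\kappa}=O(f_r/K).$$

3. *Other rankings.* Put $\Phi(s)=e^{\theta\kappa s}(s+2\kappa(s-b)_+)$. This part is at most $\frac1K\sum_{k'\ne k}\sum_lp_{kr}(l)\Phi(E_{k'l})$. Replace $E_{k'l}$ by its bound in (10). The resulting values of Φ are independent of each other and of $\tau_k$. They have mean at most 1 + ξ/4 + o(1) and bounded fourth moments, and their weights are at most κ/(Km). The sum therefore exceeds 1 + ξ/2 with probability $O((Km)^{-2})$. These probabilities add up to O(1/K) over all k and m.

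Since $c_r\ge1+\xi$, the three parts total at most $\big(\frac{1+\xi/2}{1+\xi}+o(1)\big)f_r<f_r$. This proves (9).

If label l is present at a final stage of $\tau_k$, then $E_{kl}\ge(\log n)/(2\kappa)$, of which O(ξ log n) comes from final stages. So (8), (9) and (10) give, whp,

$$a_l\le(1+O(\xi))\,n^{(1+O(\xi))/K}\,\bar E_l\qquad\text{for all }l.$$

The lemma follows, because K = O(log n) and ξ is arbitrary. ∎

**End of the proof.** Fix a small η > 0, and put Γ = 32/η and b = Γ/η. For t ≥ 0 we have

$$\mathbb Ee^{-tE^h_{kl}}\le\frac1{1+t}+\frac{e^{-tb}}b\le\frac{1+1/b}{1+t},\qquad\mathbb Ee^{(E_{kl}-b)_+/2}\le1+e^{-b}.$$

Chernoff's method and a union bound show that whp, for all l,

$$K\varphi(\log\bar E_l)\le(1+\eta)\log n,\tag{11}$$

$$K\varphi(\log\min(\bar E^h_l,1))\le(1+\eta)\log n+K/b,\tag{12}$$

$$\bar E_l-\bar E_l^h\le2e^{-b}+4\sigma^2.\tag{13}$$

For $v_i\le v_j$, Proposition 1 gives $\Delta_{ij}\le KG(\log a_j-\log a_i)$.

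*Case K ≥ Γ log n.* By (11), $|\bar E_l-1|\le2\sigma$. Let $\mu=\max_l|a_l-1|$. Each $\alpha_e$ is a harmonic mean of the $a_l$, so $|\alpha_e-1|\le\mu$. Now (8), Lemma 1 and (13) give $|a_l-\bar E_l|\le o_P(\sigma)+\eta\mu/4$. Hence, whp,

$$\mu\le3\sigma,\qquad\max_l|a_l-\bar E_l|\le\eta\sigma.\tag{14}$$

Together with (11), this yields

$$\Delta_{ij}\le K\varphi(\log a_j)+K\varphi(\log a_i)\le(2+O(\eta))\log n.$$

*Case K ≤ Γ log n.* Lemma 1 gives $a_i\ge(1-O_P(K^{-1/2}))\bar E^h_i$, and Lemma 2 bounds $a_j$. Uniformly in i and j,

$$\log a_j-\log a_i\le\log\bar E_j-\log\min(\bar E^h_i,1)+(1+o_P(1))\frac{\log n}K .$$

As G is 1-Lipschitz, (11) and (12) give $\Delta_{ij}\le(3+O(\eta))\log n$ whp. Since η is arbitrary, both assertions of part (b) follow. ∎

### A.4. Proof of Theorem 2

Fix η and Γ as above. If K < Γ log n, no pair satisfies the hypothesis once $C>\sqrt\Gamma\log\kappa$.

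Otherwise, (14) shows that $d=\log(\hat u_i/\hat u_j)$ is bounded and at least (C−8)σ. It also shows that $\hat p_e(l)\ge c/n$ on $A_e$. Take any u with $u_i\le u_j$ and put $\zeta=\log(u/\hat u)$, so that $\zeta_j-\zeta_i\ge d$. By the likelihood equations,

$$\ell(\hat u)-\ell(u)=\sum_e\log\Big(1+\mathbb E_{\hat p_e}\varphi(\zeta-\mathbb E_{\hat p_e}\zeta)\Big).$$

All terms are nonnegative. At a stage containing both labels, one of $\zeta_i,\zeta_j$ is at distance at least d/2 from the mean, so the term is at least cd²/n. By (5) and Hoeffding's inequality, whp every pair satisfies $\min(r_{ki},r_{kj})>n/(8\kappa)$ in at least K/4 rankings. Hence $\Delta_{ij}\ge cKd^2>\gamma\log n$ for large C.

For the converse, let $g=\min(\sigma/2,\log\kappa)$. Comparing the exponential times, each of the n models has Kullback–Leibler divergence at most Kφ(−g) ≤ (log n)/8 from the uniform model. The n success events are disjoint. By Fano's inequality, their average probability is at most 1/8 + (log 2)/log n. ∎

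### A.5. Proof of Theorem 3

Put L = log(Kn/δ) and θ = δ/(4Kn). With probability at least 1 − δ/2,

$$\theta\le v_lT_{kl}\le1/\theta\qquad\text{for all }k,l.\tag{15}$$

Define the time *windows* $W_\nu=(2^\nu,2^{\nu+1}]$, and let $n_{k\nu}$ be the number of times of ranking k in $W_\nu$.

**Part (a).** In this part all constants are absolute.

*Step 1: a property of two independent rankings.* For each j, let $\mathcal W_j$ index the m = O(L) windows that meet $[\theta/v_j,\theta^{-3}/v_j]$. For each k choose k′ ≠ k, and define

$$e_{k\nu}=\max_F\Big(\#\{l\in F:T_{kl}\in W_\nu\cup W_{\nu+1}\}-25\,\#\{l\in F:T_{kl}\in W_{\nu-1}\}\Big),$$

where F ranges over the final segments of $\tau_{k'}$, including the empty and the full one. We claim that, with probability at least 1 − δ/2,

$$\sum_{\nu\in\mathcal W_j}e_{k\nu}\le CL\qquad\text{for all }j,k.\tag{16}$$

Condition on $\tau_{k'}$ and reveal the times $T_{kl}$ in its reverse order. Each ν defines a walk whose maximum is $e_{k\nu}$. Given integers $t_\nu\ge0$, stop walk ν when it reaches $t_\nu$.

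At any step, let X ≤ 2 be the total increment of the walks still running. Let p be the probability that one of them steps down, in which case X ≤ −23. Exponential densities decrease, so the probability that one of them steps up is at most 6p. Thus

$$\mathbb Ee^{X/30}\le1+6p(e^{1/15}-1)-p(1-e^{-23/30})\le1.$$

The resulting supermartingale shows that all walks reach their targets with probability at most $e^{-\sum t_\nu/30}$. There are at most $e^{t/60}(1-e^{-1/60})^{-m}\le e^{t/60}61^m$ target vectors with sum t. Hence $\Pr(\sum_\nu e_{k\nu}\ge t)\le61^me^{-t/60}$, and a union bound gives (16).

*Step 2: counting occupied intervals.* Assume (15) and (16), and let $v_i\le v_j$. Let x maximise J among configurations in [0,M]. Put $s_i=\max_kx_{ki}$ and $s_j=\max_kx_{kj}$, so that $y_j-y_i\le s_j-s_i+\log K$. Divide the possibly empty range $(s_i,s_j]$ into intervals of length 1600K and a shorter remainder. We show that only O(KL) of these intervals contain a point.

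If I does, then (3) provides s ∈ I with S(s) ≤ N(I)/(100K). Assign I to a ranking k having the most points in I. If that number is $N_k$, then

$$S(s)\le N_k/100.\tag{17}$$

Fix k. The points of ranking k above $s_i$ have times above $T_{ki}\ge\theta/v_j$. Each such time lies in a window of $\mathcal W_j$ or is *late*, meaning beyond all these windows. At most m intervals contain points of ranking k from two of these classes. Consider the other intervals assigned to k.

*Late intervals.* By (15), a label with a late time has $v_l<\theta^2v_j$, and so comes after j in every ranking. It therefore has a point above $s_j$. If ranking k has A late points to the left of I, their labels all straddle s, and (17) gives $N_k\ge A+1$. So A + 1 at least doubles across I, which can happen at most log₂(n+1) times.

*Intervals in a window $W_\nu$.* Omit k from $n_{k\nu}$ and $e_{k\nu}$. Let A count the points of ranking k to the right of I with time in $W_\nu\cup W_{\nu+1}$. Each of their labels either straddles s or belongs to the final segment $F=\{l:x_{k'l}>s\}$. The labels of F with $T_{kl}\in W_{\nu-1}$ have a point to the left of I, so they straddle s too. Therefore

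$$A\le26S(s)+e_\nu\le N_k/2+e_\nu .$$

Across I the count drops from $A+N_k$ to A, and it always stays in $[n_{\nu+1},n_\nu+n_{\nu+1}]$. At most $2e_\nu+1$ intervals have $A\le2e_\nu$. All the others have $N_k\ge A+1$. The number of intervals for this window is thus at most

$$2e_\nu+1+\log_2\frac{n_\nu+n_{\nu+1}+1}{n_{\nu+1}+1}.$$

Taking the full segment in the definition of $e_\nu$ gives $n_\nu+n_{\nu+1}+1\le(25+e_\nu)(n_{\nu-1}+1)$. After this substitution the logarithms of the counts telescope over ν. By (16), the total is O(L) for each k, as claimed.

*Step 3: closing the empty stretches.* Shrink each maximal run of empty intervals to the length of one interval, by translating all points above it downwards. Since $q_l\ge0$ in every configuration, no term $Ky_l-\sum_kx_{kl}$ increases. Each run affects at most K gaps, which remain longer than 1, so it costs at most K in J.

There are O(KL) runs. In the new configuration, J has decreased by O(K²L) and $y_j-y_i\le CK^2L$. Hence

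$$\sup\{J-KG(y_j-y_i)\}\ge J(x)-CK^3L.$$

Letting M → ∞ and applying Proposition 1, we obtain $\Delta_{ij}\le CK^3L$ for all pairs with $v_i\le v_j$. This proves (a).

**Part (b).** Constants may now depend on K. Fix a pair satisfying the hypothesis. Keep the windows that lie in $(1/(\theta v_i),\theta/v_j)$ and contain some $1/v_l$. Their number m is at least $D_{ij}-CL$. Under (15), they all lie between $T_{ki}$ and $T_{kj}$, for every k.

Each kept window has $\mu_\nu=\mathbb En_{k\nu}\ge1/5$. The Paley–Zygmund inequality gives $\Pr(n_{k\nu}\ge\mu_\nu/2)\ge1/24$. Bin counts of independently placed balls are negatively associated, so Hoeffding's inequality applies to increasing indicators of the separate counts [7]. Except with probability $Ke^{-cm}$, each ranking therefore has at least m/48 kept windows with $n_{k\nu}\ge\mu_\nu/2$.

Let $S_\nu$ count the labels for which $[\min_kT_{kl},\max_kT_{kl}]$ meets $W_\nu$. We claim that, except with probability $e^{-m}$,

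$$\sum_{\nu\text{ kept}}S_\nu/\mu_\nu\le Cm.\tag{18}$$

Put $b_\nu=1/(5\mu_\nu)\le1$ on kept windows and $b_\nu=0$ elsewhere. Let $Y_{kl}$ be the sum of $b_\nu$ over the windows meeting the segment between $1/v_l$ and $T_{kl}$. These variables are independent, and $\sum_\nu b_\nu S_\nu\le\sum_{k,l}Y_{kl}$. Telescoping from the window of $T_{kl}$ gives

$$e^{Y_{kl}/2}-1\le\sum_\nu b_\nu e^{(h_\nu+1)/2},$$

where the sum is over the same windows and $h_\nu$ is the number of steps from $W_\nu$ to the window of $T_{kl}$.

We have $\Pr(T_{kl}\in W_\nu)=e^{-a}(1-e^{-a})$ with $a=2^\nu v_l$. Moving h windows further away from $1/v_l$ multiplies this probability by at most $C2^{-h}$. Since $e^{1/2}<2$,

$$\mathbb Ee^{Y_{kl}/2}\le1+C\sum_\nu b_\nu\Pr(T_{kl}\in W_\nu).$$

The product over k and l is at most $e^{Cm}$, and Markov's inequality gives (18).

Consequently, each ranking has at least m/96 kept windows with both $n_{k\nu}\ge\mu_\nu/2$ and $S_\nu\le C\mu_\nu$. For large $C_K$, the exceptional probabilities sum to at most δ/2 over all pairs.

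Now take x from Proposition 3. For $t\in W_\nu$, cut every ranking at time t and sum (4) over k. A label other than i and j contributes zero if all its times are on one side of t. Any other label contributes at most K. Pressures are nonnegative, so each pressure at this cut is at most $K(S_\nu+2)+1$.

The gap following a point with time in $W_\nu$ is therefore at least $1/(K(S_\nu+3))$. Summing over the m/96 windows gives $x_{kj}-x_{ki}\ge cm$ for every k, and hence $y_j-y_i\ge cm$. Thus $\Delta_{ij}\ge cD_{ij}-CL>\log(1/\beta)$ when $C_K$ is large. This proves (b).

**Part (c).** Let $g=\log(v_i/v_j)$, and obtain v′ from v by lowering $v_i$ to $v_j$. The divergence between the two laws of the data is at most Kφ(−g) ≤ Kg. The prediction $\lambda_i\succ\lambda_j$ has probability at least 1/2 under v and at most δ under v′. By data processing, $Kg\ge\frac12\log(1/\delta)-\log2$. ∎

## References

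[1] L. Adam, A. Van Camp, S. Destercke, B. Quost. Inferring from an imprecise Plackett–Luce model: application to label ranking. *Fuzzy Sets and Systems*, 2024.

[2] M. Cattaneo. *Statistical Decisions Based Directly on the Likelihood Function*. PhD thesis, ETH Zürich, 2007.

[3] O. Chandra, M. Xie. Finite-sample valid rank confidence sets for a broad class of statistical and machine learning models. arXiv:2512.00316.

[4] H. Chardon, R. Pathak, N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

[5] W. Cheng, E. Hüllermeier, W. Waegeman, V. Welker. Label ranking with partial abstention based on thresholded probabilistic models. *NIPS*, 2012.

[6] S. Johansen. An extension of Cox's regression model. *International Statistical Review*, 1983.

[7] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 1998.

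[8] J. Fan, Z. Lou, W. Wang, M. Yu. Ranking inferences based on the top choice of multiway comparisons. arXiv:2211.11957.

[9] B. Hajek, S. Oh, J. Xu. Minimax-optimal inference from partial rankings. arXiv:1406.5638.

[10] R. Han, Y. Xu. A unified analysis of likelihood-based estimators in the Plackett–Luce model. arXiv:2306.02821.

[11] D. Hunter. MM algorithms for generalized Bradley–Terry models. *Annals of Statistics*, 2004.

[12] J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

[13] A. Seshadri, S. Ragain, J. Ugander. Learning rich rankings. arXiv:2312.15081.

[14] P. Sur, Y. Chen, E. Candès. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probability Theory and Related Fields*, 2019.

[15] T. Yan, Y. Li, J. Xu, Y. Yang, J. Zhu. Likelihood ratio tests in random graph models with increasing dimensions. arXiv:2311.05806.

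[16] J. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 1977.
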